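# The Convergence Rate of the Inexact Preconditioned Conjugate Gradient Algorithm with Random Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the flexible conjugate gradient algorithm with a short recurrence, when each preconditioner solve has an independent, isotropic random error of relative size δ ≤ 1/2. Let κ be the condition number of the preconditioned matrix. We assume that a fixed fraction of its eigenvalues is spread out, as for discrete Laplacians, and that the dimension is large enough. We prove that, with high probability, the algorithm needs O(√κ + δ²κ) iterations per digit. For small δ and large κ, an explicit example shows that this order is optimal. On this class of problems the conjugate gradient rate therefore survives up to δ of order κ^{-1/4}, and no further. We also show that, from certain nonstandard starting directions, random errors improve the asymptotic rate over exact solves by a factor of order at least √κ.

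## 1 Introduction

Munthe-Kaas (1987) found the sharp one-step bound for steepest descent with an inexactly solved preconditioner. He asked for a corresponding result for conjugate gradients. He also experimented with random errors, and saw that they do much less harm than the worst case predicts, and sometimes help. In this paper we find the order of convergence of the conjugate gradient algorithm under the errors used in those experiments.

The algorithm is that of Golub and Ye (1999), which keeps one old search direction. They proved local orthogonality relations and a linear bound with a rate of order 1/κ, and they studied when superlinear convergence persists. Notay (2000) obtained bounds close to the conjugate gradient bound for small perturbations, when all old directions are kept. The recent analysis of flexible GMRES by Güttel and Nyman (2026) also concerns a long recurrence. Knyazev and Lashuk (2007) showed that a variable preconditioner can make conjugate gradients as slow as steepest descent.

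More is known for methods whose coefficients are chosen in advance from spectral information. Accelerated gradient methods tolerate arbitrary relative errors of order κ^{-1/2}; see Vasin et al. (2025). Suitably retuned, they tolerate much larger unbiased errors (Vaswani, Bach and Schmidt 2019). Closest to our result are those of Lee et al. (2022) and of Bollapragada, Chen and Ward (2022), who show that the heavy ball method stays accelerated when the sampling noise is small enough.

These analyses do not apply to conjugate gradients, where the coefficients are nonlinear functions of all earlier errors. We know of no earlier a priori bound of accelerated order for the short recurrence with errors as large as those allowed here.

Put

$$T=\sqrt\kappa+\delta^2\kappa .$$

Theorem 6 shows that, with high probability, the error decays like exp(−ck/T) during the first N steps. It requires the spectral condition (S) below and a dimension n ≥ C min(N, δ^{-2}) ln(nN). Theorem 10 shows that the order of T cannot be reduced. Section 3 treats the model problem, shows that errors can help, and shows that the usual formula for β fails under Gaussian errors.

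The proof views the errors as a damping of the search direction. This damping is normally of order δ² per step, but it is much larger when the underlying Lanczos process nearly breaks down. The main step shows that the accumulated errors themselves prevent repeated near-breakdowns.

## 2.1 The inexact preconditioned conjugate gradient algorithm

Let A and M be symmetric positive definite of order n ≥ 2. We solve Ax = b as follows. For k = 0, 1, 2, … do:

$$
\begin{aligned}
r_k&=b-Ax_k, & Mz_k&=r_k+q_k,\\
\beta_k&=-\frac{(z_k,Ap_{k-1})}{(p_{k-1},Ap_{k-1})}, & p_k&=z_k+\beta_kp_{k-1},\\
\alpha_k&=\frac{(p_k,r_k)}{(p_k,Ap_k)}, & x_{k+1}&=x_k+\alpha_kp_k .
\end{aligned}\tag{2.1}
$$

The iteration stops if $r_k=0$. The *standard start* is $p_0=z_0$. A *general start* uses any $p_{-1}\ne0$ with $(p_{-1},r_0)=0$. The state reached after any step is a general start.

Let $\zeta_0,\zeta_1,\dots$ be independent vectors. Their components are independent copies of a fixed sub-Gaussian variable with mean 0, variance 1 and no atom at 0. The errors are

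$$q_k=\delta\,(r_k,M^{-1}r_k)^{1/2}M^{1/2}\xi_k,\qquad \xi_k=\zeta_k/\|\zeta_k\|,\qquad 0<\delta\le\tfrac12 .\tag{2.2}$$

For M = I and uniformly distributed components, this is the model in Munthe-Kaas's experiments.

We replace A by $M^{-1/2}AM^{-1/2}$ and rescale. So we may assume that

$$M=I,\qquad \lambda_{\max}(A)=1,\qquad \lambda_{\min}(A)=1/\kappa,\qquad z_k=r_k+\delta\|r_k\|\xi_k .$$

Let $\lambda_j$ be the eigenvalues of this matrix and $u_j$ its orthonormal eigenvectors. For K ≥ 1 we call the matrix *K-spread* if the following holds.

**(S)** There is a set $\mathcal J$ of at least n/K indices such that no interval of length $\kappa^{-1/2}$ contains $\lambda_j$ for more than $Kn\kappa^{-1/2}$ indices $j\in\mathcal J$.

Nothing is assumed about the remaining eigenvalues, the eigenvectors or the right hand side. The letters c and C denote positive constants that depend only on K and on the distribution of the components of $\zeta_k$.

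## 2.2 Local relations

Write $e_k=A^{-1}r_k$, $E_k=(r_k,A^{-1}r_k)$ and $\rho_k=\|r_k\|$. Put

$$\pi_k=\frac{(z_k,r_k)}{\rho_k^2}\in[1-\delta,1+\delta],\qquad g_k=\frac{z_k}{(z_k,r_k)},\qquad w_k=\frac{p_k}{(z_k,r_k)},\qquad d_k=\frac1{(w_k,Aw_k)} .$$

By (2.1), $r_{k+1}$ is orthogonal to $p_k$ and $p_{k-1}$, and hence to $z_k$. It follows that

$$e_{k+1}=e_k-d_kw_k,\qquad E_{k+1}=E_k-d_k,\qquad d_k=\alpha_k\pi_k\rho_k^2 .$$

Since $d_{k-1}Aw_{k-1}=r_{k-1}-r_k$, the formula for $\beta_k$ gives

$$w_k=g_k+(1-\varepsilon_k)w_{k-1},\qquad \varepsilon_k=(g_k,r_{k-1})\qquad(k\ge1).\tag{2.3}$$

We call $\varepsilon_k$ the *damping*. It vanishes for exact solves.

The sine of the angle between $z_k$ and $r_k$ is at most δ. Hence

$$g_k=\frac{r_k}{\rho_k^2}+\frac{y_k}{\rho_k},\qquad y_k\perp r_k,\qquad \|y_k\|^2\le\frac{\delta^2}{1-\delta^2}.$$

Here $y_k$ is $\delta/\pi_k$ times the part of $\xi_k$ orthogonal to $r_k$.

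Put $\theta_k=d_k/E_k$ and $H_k=E_k/\rho_k^2\in[1,\kappa]$. Since $(w_k,Aw_k)\le(g_k,Ag_k)\le\|g_k\|^2$, we get

$$\alpha_k\ge1-\delta,\qquad \theta_k\ge\frac{1-\delta^2}{H_k}\ge\frac{1-\delta^2}{\kappa}.\tag{2.4}$$

For k ≥ 1 define

$$t_k=\frac{\rho_k}{\alpha_{k-1}\rho_{k-1}},\qquad s_k=\frac{\alpha_{k-1}\rho_{k-1}^2}{\rho_k^2}.$$

From $r_k\perp z_{k-1}$ we have $|(r_k,r_{k-1})|\le\delta\rho_k\rho_{k-1}$. Therefore

$$(1-\delta)(\rho_k^2+\rho_{k-1}^2)\le\|r_k-r_{k-1}\|^2\le d_{k-1}.$$

For δ ≤ 1/3, this and (2.4) give

$$t_k\le1,\qquad \tfrac12\le s_k\le 2/t_k^2,\qquad H_k\le2\kappa s_k .\tag{2.5}$$

The unit vectors $v_k=(-1)^kr_k/\rho_k$ satisfy a perturbed Lanczos recurrence. Eliminating the search directions from (2.1), we find for k ≥ 1 that

$$t_{k+1}v_{k+1}=(A-a_k)v_k-t_k'v_{k-1}+(-1)^k\delta A\xi_k ,\tag{2.6}$$

where $a_k=1/\alpha_k+\beta_k/\alpha_{k-1}$ and $t_k'=t_k(1-\varepsilon_k)\pi_k/\pi_{k-1}$.

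Finally, we measure the length of the search direction by

$$X_k=E_k\|w_{k-1}\|^2,\qquad Y_k=\kappa+X_k-(e_k,w_{k-1}).$$

The vector $e_k-E_kw_k$ equals $e_{k+1}-E_{k+1}w_k$. Thus we also have $Y_{k+1}=\kappa+E_k\|w_k\|^2-(e_k,w_k)$. Since $\|e_k\|^2\le\kappa E_k$, the Cauchy–Schwarz inequality gives

$$\tfrac12(X_k+\kappa)\le Y_k\le\tfrac32(X_k+\kappa),\qquad E_k\|w_k\|^2\le2Y_{k+1}.\tag{2.7}$$

From (2.3) and $r_k\perp w_{k-1}$ we get two identities:

$$E_k\|w_k\|^2=(1-\varepsilon_k)^2X_k+H_k(1+\|y_k\|^2)+2(1-\varepsilon_k)\frac{E_k}{\rho_k}(y_k,w_{k-1}),\tag{2.8}$$

$$Y_{k+1}=(1-\varepsilon_k)Y_k+\varepsilon_k\kappa-\varepsilon_k(1-\varepsilon_k)X_k+H_k\|y_k\|^2+\frac{(y_k,\,2(1-\varepsilon_k)E_kw_{k-1}-e_k)}{\rho_k}.\tag{2.9}$$

## 2.3 Convergence rate of the algorithm (2.1)

We need three known results.

**Theorem 1.**

(a) *(Hanson–Wright and Hoeffding; see Rudelson and Vershynin 2013.) Let ζ be a vector of any length, with components as in (2.2). For a fixed matrix B, a fixed vector a and t > 0,*

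$$\Pr\big(|(\zeta,B\zeta)-\operatorname{tr}B|>t\big)\le2e^{-c\min(t^2/\|B\|_F^2,\;t/\|B\|)},\qquad \Pr\big(|(a,\zeta)|>t\big)\le2e^{-ct^2/\|a\|^2}.$$

(b) *(Warren 1968; Pollack and Roy 1993.) A list of s real polynomials of degree at most d in v ≤ s variables takes at most $(Csd/v)^v$ sign patterns in $\{-1,0,1\}^s$.*

(c) *(Boole; see Loomis 1946.) Let $F(\lambda)=\sum_{i=1}^m c_i/(\lambda-\mu_i)$, with real $\mu_i$ and $c_i>0$. The set where $|F|>\Lambda$, poles included, consists of at most m intervals of total length $2\sum c_i/\Lambda$.*

Apply (c) to the quadratic forms of a resolvent at the sum and the difference of two coordinate vectors. Polarization gives the following.

**(B)** If J is symmetric of order m, then a given entry of $(\lambda-J)^{-1}$ exists and has modulus at most Λ, except on at most 3m intervals of total length at most 4/Λ.

Until Theorem 6 we assume that A is K-spread, that $\kappa\ge\kappa_0$, $\delta\le\delta_0\le1/3$ and $N\ge\sqrt\kappa$, and that

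$$n\ge C_0\min(N,\delta^{-2})\ln(nN).\tag{2.10}$$

The constants $\kappa_0$, $1/\delta_0$ and $C_0$ are taken sufficiently large. Put $\ell=1/(8K^2)$ and $\eta=1/(100N)$. We use (S) only through the following consequence.

**(S′)** If $\mathcal B$ is a union of at most $\ell\sqrt\kappa$ intervals of total length at most ℓ, then at least n/(2K) eigenvalues lie outside $\mathcal B\cup[0,\ell]$.

Indeed, this set is covered by at most $4\ell\sqrt\kappa$ intervals of length $\kappa^{-1/2}$. In particular $\operatorname{tr}A\ge cn$.

The space $V_k=\operatorname{span}\{e_k,r_k,Ar_k,p_{k-1},Ap_{k-1}\}$ is determined before $\zeta_k$ is drawn. For k ≥ 1 it contains $r_{k-1}$. Apply Theorem 1(a) to I, to A and to an orthonormal basis of $V_k$. With probability at least 1 − 1/(2n) we then have, for all 0 ≤ k ≤ N,

$$\tfrac n2\le\|\zeta_k\|^2\le2n,\qquad(\xi_k,A\xi_k)\ge c_0,\qquad|(\xi_k,v)|\le\gamma\|v\|\quad(v\in V_k),\tag{2.11}$$

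where $\gamma^2=C\ln(nN)/n$. By (2.10),

$$\gamma^2\le (C/C_0)\max(1/N,\delta^2).\tag{2.12}$$

So we may assume $\gamma\le c_0/2$. Since $r_k\in V_k$, (2.11) also gives $|(y_k,v)|\le2\delta\gamma\|v\|$ for $v\in V_k$.

**Lemma 2.** *Suppose (2.11) holds. Then for 1 ≤ k ≤ N we have $r_k\neq0$, $|\varepsilon_k|\le C$, and*

$$c_1\delta^2s_k-\eta\le\varepsilon_k\le C_1\delta^2s_k+\eta,\qquad \gamma^2\le\eta+\tfrac12c_1\delta^2s_k .$$

**Proof.** Write $\alpha=\alpha_{k-1}$, $\rho=\rho_{k-1}$, $\xi=\xi_{k-1}$ and $m=(\xi,A\xi)\in[c_0,1]$. Let ±a stand for a number of modulus at most a.

We have $r_k=v-\alpha\delta\rho A\xi$, where $v\in V_{k-1}$ and $\|v\|\le\rho_k+\alpha\delta\rho$. Hence

$$(\xi,r_k)=-\alpha\delta\rho\,(m\pm\gamma)\pm\gamma\rho_k .$$

The left side has modulus at most $\rho_k$. So $t_k\ge c\delta$, and (2.5) gives $\delta^2s_k\le C$.

Next, $r_k\perp z_{k-1}$ gives $(z_k,r_{k-1})=-\delta\rho(\xi,r_k)+\delta\rho_k(\xi_k,r_{k-1})$. Dividing by $\rho_k^2$, we get

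$$\pi_k\varepsilon_k=\delta^2s_k(m\pm\gamma)\pm2\delta\gamma\sqrt{s_k/\alpha}.$$

The last term is at most $c_0\delta^2s_k/4+C\gamma^2$ in modulus. The claims follow from (2.12) and $s_k\ge1/2$ when $C_0$ is large. ♦

So the damping is large only if $t_k$ is small. To control this we follow the errors through (2.6). Define monic polynomials by $D_{i,i-1}=0$, $D_{i,i}=1$ and

$$D_{i,k+1}(\lambda)=(\lambda-a_k)D_{i,k}(\lambda)-t_kt_k'D_{i,k-1}(\lambda),$$

and put

$$P_{i,k}=\frac{D_{i,k}}{t_it_{i+1}\cdots t_k}.$$

The term with $\xi_{i-1}$ in (2.6) contributes $(-1)^{i-1}\delta AP_{i,k}(A)\xi_{i-1}$ to $v_k$. The polynomials depend on the errors. The next lemma shows that large contributions still cannot cancel.

**Lemma 3.** *Outside an event of probability at most 1/(2n), (2.11) implies the following. For all $1\le h<k\le N$ with $k-h\le\delta^{-2}$, fewer than n/(4K) indices j satisfy*

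$$\delta^2\lambda_j^2\sum_{i=h+1}^kP_{i,k}(\lambda_j)^2\ge34K .\tag{2.13}$$

**Proof.** Fix h and k, and put m = k − h. Condition on $\zeta_0,\dots,\zeta_{h-1}$, which fixes $v_{h-1}$ and $v_h$. Starting from these two vectors, consider

$$v_{l+1}=\tau_l\big[(A-a_l)v_l-t_l'v_{l-1}+\nu_lA\zeta_l\big],\qquad h\le l<k,$$

and regard $\omega=(\tau_l,a_l,t_l',\nu_l)_l\in\mathbb R^{4m}$ as a free parameter. Then

$$(u_j,v_k(\omega))=f_{j0}(\omega)+\sum_{i=1}^mf_{ji}(\omega)\,(u_j,\zeta_{h+i-1}),$$

where the $f_{ji}$ are fixed polynomials of degree at most 2m. Put $f_j=(f_{j0},\dots,f_{jm})$ and

$$\mathcal S(\omega)=\{j:\|f_j(\omega)\|^2\ge17K/n\},\qquad Z(\omega)=\Big(\frac{(u_j,v_k(\omega))}{\|f_j(\omega)\|}\Big)_{j\in\mathcal S(\omega)} .$$

Divide the parameters into classes according to the signs of all the polynomials

$$\|f_j\|^2-17K/n,\qquad f_{ji},\qquad n^4f_{ji}^2-l^2\|f_j\|^2\quad(l=0,1,\dots,n^2).$$

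Since m ≤ n, Theorem 1(b) shows that there are at most $e^{Cm\ln n}$ classes. On each class $\mathcal S$ is constant, and each ratio $f_{ji}/\|f_j\|$ with $j\in\mathcal S$ varies by at most $n^{-2}$. Under (2.11), Z therefore varies by at most $n^{-2}(\sqrt n+m\sqrt{2n})\le1$ in norm.

Choose one ω in each class with $|\mathcal S|\ge n/(4K)$. For this ω we have $Z=a+B\zeta$, where ζ collects $\zeta_h,\dots,\zeta_{k-1}$, and a and B are fixed. The rows of B are orthogonal, because the $u_j$ are. Hence

$$\|B\|\le1,\qquad \|a\|^2+\|B\|_F^2=|\mathcal S| .$$

Apply Theorem 1(a) to $B^TB$ and $B^Ta$. It gives $\|Z\|^2\ge|\mathcal S|/2$, except with probability $4e^{-cn}$. By (2.10), the sum of these probabilities over all classes and all h, k is at most 1/(2n).

Outside this event, every ω with $|\mathcal S(\omega)|\ge n/(4K)$ has $\|Z(\omega)\|^2\ge|\mathcal S(\omega)|/4$. It then has $\|v_k(\omega)\|^2\ge17/16$.

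The parameters produced by the algorithm give $\|v_k\|=1$, so for them $|\mathcal S|<n/(4K)$. For these parameters $\nu_l^2=\delta^2/\|\zeta_l\|^2\ge\delta^2/(2n)$. Thus every j satisfying (2.13) lies in $\mathcal S$. ♦

In the next two lemmas we assume (2.11) and the conclusion of Lemma 3.

**Lemma 4.** *There is an index $2\le k_1\le C$ such that $|\varepsilon_l|\le1/4$ for $k_1\le l\le N$, and*

$$\sum_{k/2\le l\le k}|\varepsilon_l|\le C(1+kT/\kappa)\qquad(2k_1\le k\le N).$$

**Proof.** Call a block I of consecutive indices in [2, N] *light* if

$$\sum_{l\in I}\delta^2/t_l^2\le1/(20C_1).$$

By (2.5) and Lemma 2, the sum of $|\varepsilon_l|$ over two light blocks is at most 1/4. Put $m_*=\lfloor c_*\min(\delta^{-2},\sqrt\kappa)\rfloor$. The constant $c_*\le\ell/18$ and an integer $m_0$ are chosen in step (i). We then take $\delta_0$ and $\kappa_0$ so that $m_*\ge m_0$.

*(i) If I is light and has length m, where $m_0\le m\le m_*$, then any block $I'\subset[2,N]$ of length at most 2m that directly follows I is light.*

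Suppose not. Shorten I′ so that it is not light, but becomes light when its last index is removed. Let i ∈ I and k ∈ I′. Then $\sum_{i<l<k}|\varepsilon_l|\le1/4$. For i < l < k, the numbers $\tilde t_l=\sqrt{t_lt_l'}$ are therefore positive, and

$$\tilde t_l\le2t_l,\qquad \prod_{i<l<k}\frac{\tilde t_l}{t_l}=\Big(\frac{\pi_{k-1}}{\pi_i}\prod_{i<l<k}(1-\varepsilon_l)\Big)^{1/2}\ge\frac12 .$$

Let J be the symmetric tridiagonal matrix with rows numbered i, …, k−1, diagonal entries $a_l$ and off-diagonal entries $\tilde t_l$. Its characteristic polynomial is $D_{i,k}$. Put $G=(\lambda-J)^{-1}$. Cramer's rule gives $G_{i,k-1}=\tilde t_{i+1}\cdots\tilde t_{k-1}/D_{i,k}$. Since $t_i\le1$,

$$|P_{i,k}(\lambda)|\ge\frac1{2t_k|G_{i,k-1}|}.\tag{2.14}$$

Now let l ∈ I′ with l < k. Let G′ be the resolvent of the submatrix with rows and columns i, …, l−1. Cramer's rule also gives

$$G_{i,k-1}=G'_{i,l-1}\,\tilde t_l\,G_{l,k-1}.\tag{2.15}$$

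Apply (B) with Λ = 8/ℓ, either to the entry in (2.14) or to the two entries on the right of (2.15). The exceptional set consists of at most 18m intervals of total length at most ℓ. By (S′), for every i ∈ I each of the inequalities

$$\lambda_j|P_{i,k}(\lambda_j)|\ge\frac c{t_k},\qquad \lambda_j|P_{i,k}(\lambda_j)|\ge\frac c{t_lt_k}$$

holds for at least n/(2K) indices j.

Count the pairs (i, j). For either inequality, at least n/(4K) indices j satisfy it for at least m/(4K) values of i. Lemma 3, with h + 1 the first index of I, now gives

$$\frac{\delta^2m}{t_k^2}\le C,\qquad\frac{\delta^2m}{t_l^2t_k^2}\le C\qquad(l,k\in I',\ l\ne k).$$

Here C does not depend on $m_0$ or $c_*$. By the second inequality, all but at most one index l ∈ I′ satisfy $\delta^2/t_l^2\le C\delta/\sqrt m$. The first inequality handles the remaining index. So

$$\sum_{l\in I'}\frac{\delta^2}{t_l^2}\le\frac Cm+2C\delta\sqrt m\le\frac C{m_0}+2C\sqrt{c_*}.$$

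For large $m_0$ and small $c_*$ this says that I′ is light, a contradiction.

*(ii) One of the blocks $[2,m_0+1]$ and $[m_0+2,2m_0+1]$ is light.*

Let $2\le i<k\le2m_0+1$. The polynomial $D_{i,k}$ is monic, of degree less than $2m_0$. Remove intervals of length $\ell/(2m_0)$ centred at the real parts of its roots. Elsewhere $|D_{i,k}|\ge(\ell/4m_0)^{2m_0}$.

By (S′), Lemma 3 and $t_l\le1$, we get $t_it_k\ge t_i\cdots t_k\ge c\delta$. So all but at most one of these indices satisfy $\delta^2/t_l^2\le\delta/c$. A block that avoids the exception is light when $\delta_0$ is small.

*(iii)* Let $k_1$ be the first index of the block found in (ii). By (i), the interval $[k_1,N]$ is covered by consecutive light blocks. Their lengths are $m_0,2m_0,4m_0,\dots$, capped at $m_*$, and the last block is cut off at N. At most $C(1+k/m_*)$ of them meet [k/2, k]. Finally, $1/m_*\le CT/\kappa$. ♦

The damping also keeps the search direction from becoming too long.

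**Lemma 5.** *For the standard start, $Y_k\le C\kappa$ for $k_1\le k\le N$. For a general start, the same holds for $C\delta^{-2}\ln\kappa\le k\le N$.*

**Proof.** Let $k\ge k_1$ and put $\tau_k=c_1\delta^2s_k/2$. By Lemmas 2 and 4, $c_1\delta^2/4\le\tau_k\le1/2$.

By Lemma 2, (2.5) and (2.7), the first four terms on the right of (2.9) are at most

$$(1-2\tau_k+\eta)Y_k,\qquad C\kappa\tau_k+2\eta Y_k,\qquad 4\eta Y_k,\qquad C\kappa\tau_k .$$

The last term is at most

$$2\delta\gamma\sqrt{H_k}\,\big(3\sqrt{X_k}+\sqrt\kappa\big)\le\gamma^2Y_k+C\kappa\delta^2s_k\le(\eta+\tau_k)Y_k+C\kappa\tau_k .$$

Adding these gives $Y_{k+1}\le(1-\tau_k+8\eta)Y_k+C_2\kappa\tau_k$, that is,

$$Y_{k+1}-C_2\kappa\le(1-\tau_k+8\eta)(Y_k-C_2\kappa)+8\eta C_2\kappa .$$

Since ηN = 1/100, iteration gives

$$Y_k\le C\kappa+Ce^{-c\delta^2(k-k_1)}Y_{k_1}.$$

For any start, (2.4) gives $X_k\le\kappa E_k/d_{k-1}\le2\kappa^2$. This proves the second claim.

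For the standard start, $X_1\le E_0\|g_0\|^2\le2\kappa$. By (2.3), $\sqrt{X_{k+1}}\le|1-\varepsilon_k|\sqrt{X_k}+\sqrt{2\kappa}$. Since $|\varepsilon_k|\le C$ and $k_1\le C$, we get $Y_{k_1}\le C\kappa$. ♦

We now reach the main result.

**Theorem 6 (Convergence rate of inexact conjugate gradients).** *Let the preconditioned matrix be K-spread with condition number κ, and let the errors be given by (2.2). Suppose that*

$$n\ge C_0\min(N,\delta^{-2})\ln(nN).$$

*Fix any $x_0$ and use the standard start. Then, with probability at least 1 − 1/n,*

$$\frac{(r_k,A^{-1}r_k)}{(r_0,A^{-1}r_0)}\le2\exp\Big(-\frac{c\,k}{\sqrt\kappa+\delta^2\kappa}\Big)\qquad\text{for all }k\le N .$$

*For any fixed general start, the same holds for $C\delta^{-2}\ln\kappa\le k\le N$. The constants depend only on K and on the distribution of the components of $\zeta_k$.*

**Proof.** If $\kappa<\kappa_0$ or $\delta>\delta_0$, then T ≥ cκ and (2.4) suffices. If k < T, the bound holds for c ≤ ln 2, because $E_k$ decreases.

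Otherwise the lemmas apply with probability at least 1 − 1/n, and $k\ge\sqrt{\kappa_0}\ge2k_1$. By Lemma 5 and (2.7), $X_l$, $X_{l+1}$ and $E_l\|w_l\|^2$ are at most Cκ for k/2 ≤ l < k.

The last term of (2.8) has modulus at most $5\delta\gamma\sqrt{H_lX_l}\le H_l/2+C\delta^2X_l$. Also $X_{l+1}=(1-\theta_l)E_l\|w_l\|^2$. Hence

$$\tfrac12H_l\le X_{l+1}-X_l+C\kappa\,(\theta_l+|\varepsilon_l|+\delta^2).$$

Sum over k/2 ≤ l < k, and let Θ be the sum of $\theta_l$ over this range. We use (2.4), Lemma 4 and kT ≥ κ to get

$$\sum_l\frac1{\theta_l}\le C(\kappa\Theta+kT).$$

The Cauchy–Schwarz inequality now gives $k^2\le C\Theta(\kappa\Theta+kT)$. Thus $\Theta\ge c\min(k/\sqrt\kappa,\,k/T)=ck/T$. Since $E_k\le e^{-\Theta}E_0$, the theorem follows. ♦

**Corollary 7.** *Let the preconditioned matrix be K-spread, let the errors be given by (2.2), and let $n\ge C\delta^{-2}\ln n$. Then for every start, standard or general, almost surely*

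$$\liminf_{k\to\infty}\;-\frac1{2k}\ln\frac{E_k}{E_0}\ \ge\ \frac c{\sqrt\kappa+\delta^2\kappa}.$$

**Proof.** Take $N=\lceil C'(T+\delta^{-2}\ln\kappa)\rceil$ with C′ large. Condition (S) implies $\kappa\le K^2n^2$. So ln(nN) = O(ln n), and (2.10) holds.

Split the iteration into runs of N steps. Given the past, each run reduces ln E by at least cN/T with probability at least 1/2. No run increases E. The strong law for bounded martingale differences, applied to the indicators of success, completes the proof. ♦

## 2.4 Proof that the order in Theorem 6 is optimal

We construct problems on which the coefficients of (2.1) become constant as n → ∞. In this section we do not scale $\lambda_{\max}$ to 1. Condition (S) refers to the scaled matrix.

Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. They are orthonormal for $d\varpi=\frac2\pi\sqrt{1-x^2}\,dx$ on [−1, 1], and

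$$U_k^2=\sum_{j=0}^kU_{2j},\qquad U_kU_{k+1}=\sum_{j=0}^kU_{2j+1},$$

$$U_{k+1}U_{k-1}=U_k^2-1,\qquad 2xU_kU_{k+1}=U_k^2+U_{k+1}^2-1 .$$

For real s with |s| ≠ 1, let $\mu_s$ be the measure $d\varpi/(1-2sx+s^2)$. If |s| > 1, add to it an atom of mass $1-s^{-2}$ at $x=(s+1/s)/2$. The generating function and the closed form of $U_j$ show that

$$\int U_j\,d\mu_s=s^j.\tag{2.16}$$

Let $\beta_0\le\beta<1$, where $\beta_0$ is an absolute constant close to 1. Put $\sigma=\sqrt\beta$, and identify x with the eigenvalue $\lambda=1+\beta-2\sigma x$. Define ν by

$$\lambda\,d\nu=\bar\lambda\cdot\tfrac45(1+x)^2\,d\varpi=\bar\lambda\,\big(1+\tfrac45U_1+\tfrac15U_2\big)\,d\varpi,\qquad \bar\lambda=\big(1+\tfrac45\sigma+\tfrac15\sigma^2\big)^{-1}.$$

By (2.16), ν is a probability measure, with mean eigenvalue $\bar\lambda\in[1/2,1]$. It will be the limiting eigenvalue distribution. Put

$$R=\beta+\delta^2\bar\lambda,\qquad Q=R/\beta,$$

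and suppose R < 1. Define

$$h(w)=\sigma w+\tfrac{4\sigma}5w^2+\tfrac{\sigma-4}5w^3-\tfrac15w^4,\qquad L(w)=\frac{Q-1}{1-Qw^2},\qquad\Gamma(w)=\frac{1+L(w)h(w)}{1-\sigma w}.$$

**Lemma 8.** *If $1-\beta_0$ and δ are small enough, there is a probability measure μ with $\sum_jw^j\int U_j\,d\mu=\Gamma(w)$. In the variable λ, its support consists of $[(1-\sigma)^2,(1+\sigma)^2]$ and the two outer points*

$$\lambda_\pm=(1\pm\sqrt R)(1\pm\beta/\sqrt R).$$

**Proof.** Partial fractions give

$$\Gamma(w)=\frac{B_0}{1-\sigma w}+\frac{B_+}{1-\sqrt Qw}+\frac{B_-}{1+\sqrt Qw}+l_0+l_1w .$$

Here $l_0$ and $l_1$ are O(Q − 1) = O(δ²), and

$$B_\pm=\frac{(Q-1)\,h(\pm Q^{-1/2})}{2(1\mp\sigma Q^{-1/2})},\qquad B_0=1-\frac{\beta(Q-1)}{Q-\beta}\,h(1/\sigma).$$

For σ = 1 we have h(1) = 1 and h(−1) = 1/5. Since 1 < Q < 1/β, both $B_+$ and $B_-$ are positive when $\beta_0$ is close to 1. Also $Q-\beta\ge2\beta(Q-1)$, so $B_0\ge1/3$.

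By (2.16), the measure

$$\mu=B_0\mu_\sigma+B_+\mu_{\sqrt Q}+B_-\mu_{-\sqrt Q}+(l_0+2l_1x)\,\varpi$$

has the required moments. It is positive for small δ, because $B_0\mu_\sigma\ge\varpi/12$. Its mass is Γ(0) = 1. Its atoms lie at $\lambda=1+\beta\pm\sigma(Q^{1/2}+Q^{-1/2})=\lambda_\pm$. ♦

Let $A_n$ be diagonal, with eigenvalues $\lambda_-$, $\lambda_+$ and n − 2 equally spaced quantiles of ν. These eigenvalues become dense in the support of μ. We can therefore choose unit vectors $r_0$ whose spectral measures converge weakly to μ.

**Lemma 9.** *Run (2.1) on these problems with M = I and the standard start. For each fixed k, $\rho_k^2\to R^k$ and $d_k\to R^k$ in probability as n → ∞.*

**Proof.** Consider the linear recurrence with $\hat r_0=r_0$, $\hat p_{-1}=0$ and

$$\hat z_k=\hat r_k+\delta R^{k/2}\xi_k,\qquad\hat p_k=\hat z_k+\beta\hat p_{k-1},\qquad\hat r_{k+1}=\hat r_k-A\hat p_k .$$

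Put $\Phi_j(\lambda)=\sigma^jU_j(x)$, so that $\Phi_{j+1}=(1+\beta-\lambda)\Phi_j-\beta\Phi_{j-1}$. By induction,

$$\hat p_k=\Phi_k(A)r_0+\delta\sum_{i\le k}R^{i/2}(\Phi_{k-i}-\Phi_{k-i-1})(A)\,\xi_i,$$

$$\hat r_{k+1}=(\Phi_{k+1}-\beta\Phi_k)(A)r_0-\delta\sum_{i\le k}R^{i/2}A\,\Phi_{k-i}(A)\,\xi_i .$$

For a polynomial f, Theorem 1(a) gives $(\xi_i,f(A)\xi_i)\to\int f\,d\nu$ in probability. It also shows that $(\xi_i,f(A)r_0)$ and $(\xi_i,f(A)\xi_j)$, i ≠ j, tend to 0. So all the inner products we need have deterministic limits. We denote them by ⟨·,·⟩.

We first show that for all k ≥ 0

$$\langle\hat r_{k+1},\hat p_k\rangle=0,\qquad\langle\hat p_{k+1},A\hat p_k\rangle=0 .\tag{2.17}$$

The Chebyshev identities give

$$\int\lambda\,\Phi_j(\Phi_j-\Phi_{j-1})\,d\nu=\bar\lambda\beta^jf_j,\qquad f_j=1+\Big(\frac15-\frac4{5\sigma}\Big)1_{j\ge1},$$

$$\int\lambda\,\Phi_{j+1}(\Phi_j-\Phi_{j-1})\,d\nu=\bar\lambda\beta^jf_j',\qquad f_j'=\frac{4\sigma}5-\frac15\,1_{j\ge1}.$$

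Put $F_k=(Q-1)\sum_{i\le k}Q^if_{k-i}$, and define $F_k'$ from $f'$ in the same way. Put $S_k=\int U_k^2\,d\mu$ and $S_k'=\int U_kU_{k+1}\,d\mu$. Since $\delta^2\bar\lambda=\beta(Q-1)$,

$$\beta^{-k}\langle\hat r_{k+1},\hat p_k\rangle=\sigma S_k'-\beta S_k-\beta F_k,$$

$$\beta^{-k}\langle\hat p_{k+1},A\hat p_k\rangle=(1+\beta)\sigma S_k'-\beta(S_k+S_{k+1}-1)+\beta(F_k'-F_k).$$

Thus (2.17) is equivalent to

$$S_k'=\sigma(S_k+F_k),\qquad S_{k+1}=\beta S_k+1+\beta F_k+F_k' .\tag{2.18}$$

Write $\Gamma=\Gamma_0+w\Gamma_1$ with $\Gamma_0,\Gamma_1$ even. Put $\varphi=1+(\frac15-\frac4{5\sigma})w^2$ and $\chi=\frac{4\sigma}5-\frac15w^2$. The sequences $S,S',F,F'$ have the generating functions $\Gamma_0,\Gamma_1,L\varphi,L\chi$ in the variable $w^2$, each divided by $1-w^2$. Since $S_0=1$, (2.18) is equivalent to

$$\Gamma_1=\sigma(\Gamma_0+L\varphi),\qquad(1-\beta w^2)\Gamma_0=1+w^2L(\beta\varphi+\chi).$$

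The unique solution of these equations consists of even functions and satisfies

$$(1-\sigma w)(\Gamma_0+w\Gamma_1)=1+L(\sigma w\varphi+w^2\chi)=1+Lh .$$

This is our Γ, so (2.17) holds.

Now let $N_k=\langle\hat r_k,\hat r_k\rangle$. By (2.17),

$$N_k=\langle\hat z_k,\hat r_k\rangle=\langle\hat p_k,\hat r_k\rangle=\langle\hat p_k,A\hat p_k\rangle,\qquad\langle\hat r_{k+1},\hat z_k\rangle=0 .$$

Since $\langle\hat r_{k+1},\xi_k\rangle=-\delta R^{k/2}\bar\lambda$, we get $\langle\hat r_{k+1},\hat r_k\rangle=\delta^2\bar\lambda R^k$. The second equation of (2.17) now reads

$$0=\langle\hat z_{k+1},\hat r_k-\hat r_{k+1}\rangle+\beta N_k=\delta^2\bar\lambda R^k-N_{k+1}+\beta N_k .$$

Hence $N_k=R^k$.

It follows that the formulas for $\|r_k\|$, $\beta_k$ and $\alpha_k$, evaluated on the hatted vectors, tend to $R^{k/2}$, β and 1. Their denominators have positive limits. By induction on k, $\|r_k-\hat r_k\|$ and $\|p_k-\hat p_k\|$ tend to 0 in probability. The lemma follows. ♦

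**Theorem 10.** *There are absolute constants $K,\kappa_1,\delta_1,C>0$ with the following property. For every $\kappa\ge\kappa_1$ and $0<\delta\le\delta_1$ there is a number R ≥ 1/2 with*

$$\frac1{C(\sqrt\kappa+\delta^2\kappa)}\le1-R\le\frac C{\sqrt\kappa+\delta^2\kappa},$$

*and for all large n there is a K-spread problem of order n and condition number κ, such that the following holds for the standard start. For each fixed k, as n → ∞,*

$$\|r_k\|^2/\|r_0\|^2\to R^k\ \text{ in probability},\qquad\Pr\big(E_k\ge\tfrac12R^kE_0\big)\to1 .$$

**Proof.** For $\beta=\beta_0$ and small δ, the ratio $\lambda_+/\lambda_-$ is at most an absolute constant $\kappa_1$. It tends to infinity as β increases to the first value where R = 1. Choose β so that the ratio equals κ.

We have $1-\beta/\sqrt R=1-\sqrt R+\delta^2\bar\lambda/\sqrt R$. So $(1-R)(1-R+\delta^2)$ lies between two constant multiples of 1/κ. This gives the bounds on 1 − R.

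On |x| ≤ 1/2, the mass of ν is bounded below and its density is bounded above, both by absolute constants. So $A_n$ is K-spread for large n, with an absolute K.

The first limit is Lemma 9. For the second, note that for every k′ > k

$$\frac{E_k}{E_0}\ge\frac{d_k+\dots+d_{k'-1}}{d_0+\dots+d_{k'-1}}\longrightarrow\frac{R^k-R^{k'}}{1-R^{k'}},$$

and take k′ large. ♦

So, for $\delta\le\delta_1$, a rate of order $\kappa^{-1/2}$ can be guaranteed under the hypotheses of Theorem 6 exactly when $\delta=O(\kappa^{-1/4})$.

The constants have not been optimized. We do not know whether (S) and (2.10) can be removed from Theorem 6. The proof uses the independence of the errors, so it does not cover errors left by a deterministic inner iteration.

## 3 The model problem and two comparisons

Let M = I, and let A be the finite difference Dirichlet Laplacian on a grid with m points in each of d directions. Then $n=m^d$, and the unscaled eigenvalues are

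$$\sum_{i=1}^d\Big(2-2\cos\frac{j_i\pi}{m+1}\Big),\qquad 1\le j_i\le m .$$

Thus $\sqrt\kappa$ is of order m. Let $\mathcal J$ consist of the indices with $1/4\le j_1/(m+1)\le3/4$. For fixed $j_2,\dots,j_d$, these eigenvalues are at least $\sqrt2\,\pi/(m+1)$ apart. So (S) holds, with K depending only on d.

For d = 1, which is Munthe-Kaas's example, and large m, Corollary 7 applies with $\delta=C\kappa^{-1/4}\sqrt{\ln\kappa}$. It gives a rate of at least $c/(\sqrt\kappa\ln\kappa)$. For d ≥ 2 it gives the full order $\kappa^{-1/2}$ throughout the range

$$C\sqrt{(\ln n)/n}\le\delta\le\kappa^{-1/4}.\tag{3.1}$$

Munthe-Kaas observed that small errors can speed up steepest descent. For conjugate gradients with a general start, the gain can be unbounded. Crowder and Wolfe (1972) and Powell (1976) showed that the exact algorithm may converge only linearly from such a start. We use an explicit orbit of this kind.

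**Proposition 11.** *Let d = 2 and let m be large. There is a general start from which (2.1) with exact solves gives $E_k=\beta^kE_0$ for all k, where $1-\beta\le C/\kappa$. From the same start, with δ in the range (3.1), the asymptotic rate is almost surely at least $c/\sqrt\kappa$.*

**Proof.** The index pairs (1, 2) and (m−1, m), with their transposes, give double eigenvalues $\mu_1<\mu_2$ with $\mu_2/\mu_1\ge c\kappa$. Identify each of the two eigenplanes with ℂ. Put

$$s=\frac{\mu_2-\mu_1}{\mu_2+\mu_1},\qquad\beta=\frac{s^2}{2-s^2},\qquad\alpha=\frac{2(1+\beta)}{\mu_1+\mu_2}.$$

Let $\omega_j$ be a root of $\omega^2-(1+\beta-\alpha\mu_j)\omega+\beta$. We have $1+\beta-\alpha\mu_j=\pm(1+\beta)s$, so the roots are not real. Hence

$$|\omega_j|^2=\beta,\qquad|1-\omega_j|^2=\alpha\mu_j,\qquad\operatorname{Re}(\omega_1+\omega_2)=0 .$$

Define

$$r_k=(\omega_j^k)_{j=1,2},\qquad p_k=\Big(\frac{(1-\omega_j)\,\omega_j^k}{\alpha\mu_j}\Big)_{j=1,2}.$$

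Then $r_{k+1}=r_k-\alpha Ap_k$ and $p_k=r_k+\beta p_{k-1}$. For k ≥ −1,

$$(r_{k+1},p_k)=\beta^k\sum_j\frac{1-\beta-\alpha\mu_j}{2\alpha\mu_j}=0,\qquad(p_{k+1},Ap_k)=\frac{\beta^k}\alpha\sum_j\operatorname{Re}\omega_j=0 .$$

So this is a run of (2.1) with exact solves. It has $E_k=\beta^kE_0$ and $1-\beta\le8\mu_1/\mu_2$. The last claim is Corollary 7. ♦

Finally, the choice of $\beta_k$ in (2.1) is essential. The usual formula is

$$\beta_k=\frac{(z_k,r_k)}{(z_{k-1},r_{k-1})}.\tag{3.2}$$

It is known to perform badly with variable preconditioning; see Knyazev and Lashuk (2007). Under Gaussian errors its asymptotic rate is zero.

**Proposition 12.** *Let A be any symmetric positive definite matrix of order n ≥ 4. Let the $\zeta_k$ be Gaussian and 0 < δ ≤ 1/2. If (2.1) is run from the standard start with the formula (3.2), then $E_{k+1}/E_k\to1$ almost surely.*

**Proof.** Now $w_k=g_k+w_{k-1}$, so (2.7) and (2.9) hold with $\varepsilon_k$ replaced by 0. The iteration stops only if $w_k=e_k/E_k$, which has probability 0.

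Given the past, $y_k$ is rotationally invariant in $r_k^\perp$, and $v=\mathbb E\|y_k\|^2$ is a positive constant. By (2.9),

$$Y_{k+1}-Y_k=H_k\|y_k\|^2+(y_k,a),\qquad\|a\|^2\le H_k(2\sqrt{X_k}+\sqrt\kappa)^2=4H_kY_k(1+o(1)).$$

Here a is determined by the past, and o(1) refers to $Y_k\to\infty$ with A and δ fixed. So the increment is $O(\sqrt{Y_k})$, its mean is $H_kv\ge v$, and its second moment is at most $4H_kvY_k(1+o(1))/(n-1)$.

By Taylor's formula, the mean increment of $Y_k^{-1/4}$ is at most

$$-\tfrac14H_kv\,Y_k^{-5/4}\Big(1-\frac5{2(n-1)}+o(1)\Big).$$

This is negative when $Y_k$ exceeds some level $Y_*$. Hence $\min(Y_k^{-1/4},Y_*^{-1/4})$ is a positive supermartingale, and it converges almost surely.

Since the drift of $Y_k$ is at least v, optional stopping shows that $Y_k$ almost surely exceeds every level. The limit is therefore 0, and $X_k\to\infty$. Finally $\theta_k\le\kappa/(E_k\|w_k\|^2)\le\kappa/X_{k+1}\to0$. ♦

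## 4 Acknowledgements

The question and the error model come from Munthe-Kaas (1987), and the local orthogonality relations from Golub and Ye (1999). Reading a perturbed run as a Lanczos recurrence follows Greenbaum (1989). The quantity $Y_k$ was suggested by the potential function analysis of exact conjugate gradients in Karimi and Vavasis (2016). Combining weak-type resolvent bounds with the factorization (2.15) is an idea from localization theory; see Aizenman and Molchanov (1993). For δ = 0, the measure μ in Section 2.4 reduces to the Marchenko–Pastur law, for which exact conjugate gradients was analysed by Deift and Trogdon (2019).
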